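\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cf}{\mathcal{C}}
\newcommand{\LD}{\mathbf{D}}
\newcommand{\EL}{\mathcal{EL}_\bot}
\newcommand{\Relay}{\mathsf{Relay}}
\newcommand{\Duel}{\mathsf{Duel}}
\newcommand{\up}[1]{\lceil #1\rceil}

\title{Beyond Discriminating Queries: The Number and Size of Questions\\ in Sequential Diagnosis of Horn Knowledge Bases}
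\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Sequential diagnosis} locates the faults of a knowledge base by putting yes/no questions to an oracle. The established framework admits only \emph{queries}, that is, questions for which either answer eliminates a candidate diagnosis. We drop this requirement and study four Horn logics: propositional Horn logic, Datalog, $\EL$ and existential rules.

Suppose that the actual diagnosis is among $m$ given minimal diagnoses, and that the only requirement is consistency or the avoidance of one entailment. Then $\up{\log m}+\up{\log(n+1)}$ questions suffice in propositional Horn logic and Datalog, where $n$ is the number of ground atoms. In all four logics, the worst case for deterministic strategies is $\Theta(\min\{m,\log m+\log d\})$, where $d$ bounds the length of the derivations of conflicts. Questions that eliminate nothing are essential. On instances of polynomial size, $2\log m+O(1)$ short questions suffice, yet $m-1$ queries are necessary.

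In general, a logarithmic number of questions requires exponentially large ones. With $d=m^3$ and at most $2^s$ rules per question, $3\log m\le s\le m$, the deterministic worst case in propositional Horn logic and $\EL$ is $m/s$ up to polylogarithmic factors. We also treat several forbidden entailments and classify the Boolean constraint languages that contain both unit constraints.
\end{abstract}

\section{Introduction}

\textbf{Model-based diagnosis} explains the misbehavior of a system by naming a set of faulty parts \citep{reiter,dkw}. In knowledge base debugging the parts are axioms, and the misbehavior is an inconsistency or an unwanted entailment. A \emph{diagnosis} is a set of axioms whose removal cures it. There are usually many minimal diagnoses.

\medskip\noindent
\textbf{Sequential diagnosis} singles out the right one by asking an oracle, typically a domain expert, whether certain sentences are meant to hold \citep{sffr}. \citet{rss} optimize this dialogue in two respects, the number of questions and the cost of each question. Their method applies to all decidable Tarskian logics and selects one question at a time. It searches among \emph{queries}, the questions that eliminate a diagnosis whichever answer is given.

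Three issues lie behind this approach. How many questions does a whole session need? Is anything lost by admitting only queries? And can the number of questions and their cost be small at the same time?

\medskip\noindent
\textbf{Horn logics} are where these issues become difficult. If sentences can be disjoined and consistency is the only requirement, one can ask whether the actual diagnosis lies in any chosen subset of the $m$ candidates. So $\up{\log m}$ questions suffice (logarithms are binary). Rule languages and the ontology language $\EL$ have no disjunction. We shall see Horn instances in which every query merely tests one candidate against all others.

\medskip\noindent
\textbf{Contributions.} We consider propositional Horn logic, Datalog, $\EL$ and existential rules. An axiom may be a conjunction of rules, strategies are deterministic, and the actual diagnosis is one of $m$ given minimal diagnoses. In items 1--4 there is a single requirement, namely consistency or the avoidance of one entailment.
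\begin{enumerate}
\item We give a strategy that is \emph{optimal up to an additive logarithmic term} on every instance and for every prior (Theorem~\ref{thm:main}). The term is $\up{\log(n+1)}$ in propositional Horn logic and Datalog, with $n$ the number of ground atoms. In all four logics it is at most $\up{\log(dm^2)}$, given derivations of the conflicts with length at most $d$. The questions may be exponentially large.
\item We prove a matching lower bound. The worst case is $\Theta(\min\{m,\log m+\log d\})$ questions (Theorem~\ref{thm:lower}, Corollary~\ref{cor:tight}).
\item We show that \emph{the restriction to queries can increase the number of questions exponentially}. On instances of polynomial size, all strategies confined to queries need $m-1$ of them, while $2\log m+O(1)$ questions of polynomial size suffice (Theorem~\ref{thm:queries}).
\item We determine the \emph{trade-off between number and size} in propositional Horn logic and $\EL$. For $d=m^3$ and questions of at most $2^s$ rules, $3\log m\le s\le m$, the worst case is $m/s$ up to polylogarithmic factors (Theorems~\ref{thm:small} and~\ref{thm:size}, Corollary~\ref{cor:tight}).
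\item With $r$ forbidden entailments, $O(r\log^2m+r\log d)$ questions suffice, and $r$ can be necessary (Theorem~\ref{thm:many}).
\item For consistency-based diagnosis over a Boolean constraint language with both unit constraints, the bound $\up{\log m}+\up{\log(n+1)}$ holds exactly if the language can express all negative clauses or all positive clauses. Otherwise $\Omega(m)$ questions can be necessary (Theorem~\ref{thm:dich}).
\end{enumerate}

\noindent
\textbf{The strategy} has two phases. Phase~1 ranks hypothetical situations by how close they come to the forbidden conclusion. It then finds the highest rank at which the oracle still considers some situation possible. This phase need not eliminate any diagnosis. Once that one number is known, any disjunction of candidates can be tested by a single Horn question, and Phase~2 is an ordinary binary search.

\medskip\noindent
\textbf{Organization.} Sec.~\ref{sec:pre} fixes the framework. Sec.~\ref{sec:alg} develops the strategy and Sec.~\ref{sec:low} its limits. Sec.~\ref{sec:rel} discusses related work and Sec.~\ref{sec:con} concludes. Appendix~A contains the remaining proofs and Appendix~B lists the symbols.

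\section{Preliminaries}\label{sec:pre}

We use the framework of \citet{rss}.

\subsection{Knowledge Base Debugging}

\subsubsection{Assumptions}

A \emph{rule} is a first-order sentence $\forall\bar x\,(\beta(\bar x)\to\eta(\bar x))$. The \emph{body} $\beta$ and the \emph{head} $\eta$ are existentially quantified conjunctions of relational atoms. Constants are allowed, equality and function symbols are not, and the head may also be $\bot$. We omit the prefix $\forall\bar x$. A \emph{Horn logic} is one of the following:
\begin{itemize}
\item \emph{Existential rules}, where each free variable of the head occurs in the body.
\item \emph{Datalog}, where in addition there are no existential quantifiers and the head is an atom or $\bot$.
\item \emph{Propositional Horn logic}, which is Datalog with nullary predicates. Its rules are called clauses.
\item $\EL$, whose rules are the inclusions $C\sqsubseteq C'$ and $C\sqsubseteq\bot$ for concepts built from concept names, $\top$, $\sqcap$ and existential restrictions.
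\end{itemize}
In each of them, bodies are closed under conjunction. An \emph{axiom} is a finite conjunction of rules.

We use two classical facts. The first is the completeness of the chase \citep{bv}. A set of rules entails $\beta\to\eta$ iff finitely many rule applications lead from the atoms of $\beta$ to $\bot$ or to a set of atoms satisfying $\eta$. Each intermediate set, with its new elements existentially quantified, is a body of the same logic. (In $\EL$ it is a tree rooted at $x$.) The second fact is that a family of subsets of a finite set of atoms is the set of models of a propositional Horn formula iff it is closed under intersection \citep{horn}.

\subsubsection{Definitions and Properties}

A \emph{diagnosis problem instance} (DPI) $\langle\K,\B,P,N\rangle_R$ consists of a finite set $\K$ of suspect axioms, a finite background $\B$, positive and negative test cases $P$ and $N$, and requirements $R$ that include consistency. A test case is a finite set of rules. We absorb the positive test cases into $\B$. A set of sentences is \emph{admissible} if it meets $R$ and entails no negative test case as a whole. We assume that $\B$ is admissible.

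\begin{definition}[Diagnosis, Conflict]
A set $\D\subseteq\K$ is a \emph{diagnosis} if $\B\cup(\K\setminus\D)$ is admissible. A set $\Cf\subseteq\K$ is a \emph{conflict} if $\B\cup\Cf$ is not admissible.
\end{definition}

Thus $\D$ is a diagnosis iff it meets every minimal conflict. Throughout, $\LD=\{\D_1,\dots,\D_m\}$ is a set of $m\ge2$ minimal diagnoses, the \emph{leading diagnoses}, and $\K_i^*:=\B\cup(\K\setminus\D_i)$. For $i\ne k$, minimality implies that $\D_i\cap\D_k$ is not a diagnosis. Hence
\[
\Cf_{ik}:=\K\setminus(\D_i\cap\D_k)
\]
is a conflict.

For the input DPI, we assume that being admissible means entailing none of $r$ given rules, called the \emph{tests}. Consistency is the test $\top\to\bot$, which is redundant if there is any other test. Coherency gives one test $A\sqsubseteq\bot$ per concept name. A DPI with $r=1$ is \emph{single-test}. This case includes Reiter's setting, in which only consistency is required.

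\begin{definition}[Chain, Depth]
Let $\beta\to\eta$ be a test. A \emph{chain of length $\ell$} for a conflict $\Cf$ and this test consists of bodies $\sigma_0=\beta,\sigma_1,\dots,\sigma_{\ell-1}$ and axioms $\alpha_0,\dots,\alpha_{\ell-1}\in\Cf$ such that, with $\sigma_\ell:=\eta$,
\[
\B\cup\{\alpha_u\}\models\sigma_u\to\sigma_{u+1}\qquad(0\le u<\ell).
\]
The leading diagnoses have \emph{depth at most $d$} if each $\Cf_{ik}$ has a chain of length at most $d$ for some test.
\end{definition}

\begin{proposition}
In a Horn logic, a chain for a given conflict exists and can be computed.
\end{proposition}
\begin{proof}
Some test is entailed by $\B\cup\Cf$. Search for a chase sequence that proves it. Since $\B$ is admissible, the sequence applies rules from $\Cf$ a number $\ell\ge1$ of times. Let $\alpha_u$ be the axiom containing the rule used in the $(u+1)$-st such application. For $1\le u<\ell$, let $\sigma_u$ be the body reached just before that application.
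\end{proof}

\subsection{Sequential Diagnosis}

A \emph{question} is a finite set $Q$ of rules of the logic. Its \emph{size} is $|Q|$, which is the cost measure $c_{|\cdot|}$ of \citet{rss}. An \emph{oracle} is an admissible theory $\Theta$ that entails $\B$. It represents the intended knowledge and answers \emph{yes} to $Q$ iff $\Theta\models Q$. The faulty axioms form the \emph{actual diagnosis}
\[
\D_\Theta:=\{\alpha\in\K\mid\Theta\not\models\alpha\}.
\]
We have $\D_\Theta=\D_i$ iff $\Theta\models\K_i^*$. The oracle may entail more than $\K_i^*$ does. An answered question is added to the DPI as a positive or negative test case.

\begin{definition}[Query]
Let $\LD^+(Q)$ contain the $\D_i$ with $\K_i^*\models Q$, and let $\LD^-(Q)$ contain the $\D_i$ for which $\K_i^*\cup Q$ is not admissible. The question $Q$ is a \emph{query} if both sets are nonempty. During a session, these notions refer to the current DPI and its minimal diagnoses.
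\end{definition}

A negative answer eliminates $\LD^+(Q)$, and a positive answer eliminates $\LD^-(Q)$.

\begin{problem}[Sequential Diagnosis]\label{prob}\mbox{}\\
\textbf{Given:} A DPI, leading diagnoses $\LD$, and access to an unknown oracle $\Theta$ with $\D_\Theta\in\LD$.\\
\textbf{Find:} $\D_\Theta$, using as few questions as possible.
\end{problem}

A \emph{strategy} is a binary decision tree of questions that is correct for all such oracles. Answer sequences that none of them produces end in an arbitrary leaf. Asking for the rules of $\K\setminus\D_i$, one $i$ at a time, takes at most $m-1$ questions. Conversely, fix one oracle for each $\D_i$. Their answer sequences form a prefix code. So every strategy needs $\up{\log m}$ questions in the worst case, and its expected number of questions under a prior is at least the expected length of a Huffman code \citep{huffman}.

\section{Sequential Diagnosis with Logarithmically Many Questions}\label{sec:alg}

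\subsection{Intuition and Overview}

The rule $\sigma\to\bot$ says that the situation $\sigma$ is impossible. Suppose that the oracle considers $\sigma$ possible, and that an axiom $\alpha$ turns $\sigma$ into a situation it considers impossible. Then $\alpha$ is faulty. We shall run all relevant derivations side by side and consider a possible situation in which their total progress is maximal. In it, each derivation is stuck at a faulty axiom.

Identifying such a situation would take many questions. We determine only its \emph{total progress}, which is one small integer. Afterwards we can ask about all situations with that progress at once.

\begin{example}\label{ex:relay}
The propositional DPI $\Relay(m,T)$ requires only consistency and has $\B=\emptyset$. Its atoms are $a_{\ell,i}$ for $1\le\ell\le T$ and $1\le i\le m$. We put $\K=\{\varphi_1,\dots,\varphi_m\}$, where $\varphi_i$ is the conjunction of
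\[
a_{1,i},\qquad a_{\ell,k}\to a_{\ell+1,i}\quad(k\ne i,\ \ell<T),\qquad a_{T,k}\to\bot\quad(k\ne i).
\]
The set $\{a_{1,i}\}$ is a model of $\varphi_i$. Any two axioms $\varphi_i,\varphi_k$ are inconsistent, by the chain $\top,a_{1,i},a_{2,k},a_{3,i},\dots,\bot$. So the minimal diagnoses are the sets $\D_i=\K\setminus\{\varphi_i\}$, and their depth is at most $T+1$.

Let $t$ be the largest level at which the oracle considers some atom possible. If $\varphi_i$ is correct, then $a_{t,k}$ is impossible for every $k\ne i$. Hence, for any set $S$ of indices, the question $\{\neg a_{t,k}\mid k\in S\}$ is answered \emph{no} iff $i\in S$.\qed
\end{example}

\subsection{Phase 1: Calibrating the Oracle}

\begin{definition}[Ladder]
A \emph{ladder of height $h$} for a test $\beta\to\eta$ is a finite set $Z$ of \emph{situations}. Each $z\in Z$ has a body $\sigma_z$, a \emph{rank} $\rho(z)\in\{0,\dots,h-1\}$ and a \emph{blame set} $F(z)\subseteq\K$. We require that $e_z:=(\sigma_z\to\eta)$ is a rule of the logic, and that:
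\begin{enumerate}
\item[(L1)] $\B\models\beta\to\sigma_z$ for some $z\in Z$.
\item[(L2)] For each $z\in Z$ and $\alpha\in F(z)$, the set $\B\cup\{\alpha\}$ entails $e_z$, or it entails $\sigma_z\to\sigma_{z'}$ for some $z'\in Z$ with $\rho(z')>\rho(z)$.
\end{enumerate}
A situation $z$ is \emph{possible} if $\Theta\not\models e_z$. A \emph{top} situation is a possible situation of maximal rank.
\end{definition}

\begin{lemma}[Calibration]\label{lem:cal}
The following hold for every ladder and every oracle $\Theta$.
\begin{enumerate}
\item Top situations exist, and $F(z)\subseteq\D_\Theta$ for each top situation $z$.
\item Their rank $t$ can be found with $\up{\log h}$ questions of size at most $|Z|$.
\item For any $Z'\subseteq Z$, the question $Q_t(Z'):=\{e_z\mid z\in Z',\ \rho(z)=t\}$ is answered \emph{no} iff $Z'$ contains a top situation.
\end{enumerate}
\end{lemma}
\begin{proof}
The situation in (L1) is possible, since otherwise $\Theta$ would entail the test. So top situations exist. Let $z$ be one, and suppose that $\Theta\models\alpha$ for some $\alpha\in F(z)$. By (L2), $\Theta$ entails $e_z$ or some $\sigma_z\to\sigma_{z'}$ with $\rho(z')>\rho(z)$. In the second case $z'$ is not possible, so $\Theta\models\sigma_{z'}\to\eta$ and again $\Theta\models e_z$. This contradicts the possibility of $z$.

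The question $\{e_z\mid\rho(z)\ge u\}$ is answered \emph{no} iff $t\ge u$, so binary search finds $t$. Item~3 is immediate from the definitions.
\end{proof}

A ladder \emph{separates} $\LD$ if each blame set is contained in at most one $\D_i$. It is \emph{complete} if each blame set is a diagnosis. A complete ladder separates $\LD$, because a diagnosis contained in the minimal diagnosis $\D_i$ equals $\D_i$.

\begin{proposition}[Product Ladder]\label{prop:prod}
Let conflicts $\Cf_1,\dots,\Cf_c$, $c\ge1$, have chains of length at most $d$ for the same test. Then there is a ladder of height $cd$ in which every blame set meets every $\Cf_j$.
\end{proposition}
\begin{proof}
Let the $j$-th chain have length $\ell_j$, bodies $\sigma^j_u$ and axioms $\alpha^j_u$. Take $Z=\prod_j\{0,\dots,\ell_j-1\}$ and put
\[
\sigma_z=\bigwedge_j\sigma^j_{z_j},\qquad \rho(z)=\sum_j z_j,\qquad F(z)=\{\alpha^j_{z_j}\mid1\le j\le c\}.
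\]
The zero vector gives (L1). For (L2), consider $\alpha^j_{z_j}$. If $z_j=\ell_j-1$, then this axiom and $\B$ entail $e_z$. Otherwise they entail $\sigma_z\to\sigma_{z'}$, where $z'$ results from $z$ by increasing $z_j$ by one.
\end{proof}

In a single-test DPI, the conflicts $\Cf_{ik}$ yield a separating ladder, since a set that meets $\Cf_{ik}$ is not contained in $\D_i\cap\D_k$. The set of all minimal conflicts yields a complete ladder.

Without existential quantifiers, the height can be made independent of the number of conflicts. For a single-test Datalog DPI, regard the variables of the test as constants, and let $n$ be the number of \emph{ground atoms} over the predicates and constants of the DPI. For bounded arity, $n$ is polynomial in the size of the DPI.

\begin{proposition}[Herbrand Ladder]\label{prop:herb}
Every single-test DPI in Datalog or propositional Horn logic has a complete ladder of height $n+1$.
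\end{proposition}
\begin{proof}
Let $Z$ consist of the sets $X$ of ground atoms that satisfy $\B$ and $\beta$ but not $\eta$. Put $\sigma_X=\bigwedge X$ and $\rho(X)=|X|$, and let $F(X)$ contain the axioms of $\K$ that are false in $X$.

Since $\B$ is admissible, the closure of $\beta$ under $\B$ lies in $Z$. This gives (L1). For $\alpha\in F(X)$, closing $X$ under $\B\cup\{\alpha\}$ produces $\bot$, or $\eta$, or a strictly larger member of $Z$. This gives (L2). Finally, $X$ satisfies $\B\cup(\K\setminus F(X))$ and refutes the test, so $F(X)$ is a diagnosis.
\end{proof}

\subsection{Phase 2: Identifying the Diagnosis}

Alg.~\ref{alg} combines calibration with a search along a prefix code.

\begin{algorithm}[t]
\caption{Sequential Diagnosis with Calibration}\label{alg}
\begin{algorithmic}[1]
\Require a ladder $Z$ that separates $\LD$, a binary tree whose leaves are $1,\dots,m$
\Ensure the actual diagnosis, provided that it lies in $\LD$
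\State find the top rank $t$ by binary search \Comment{Phase 1}
\State $v\gets$ the root of the tree
\While{$v$ is not a leaf} \Comment{Phase 2}
\State $S\gets$ the leaves below the left child of $v$
\State ask $Q_t(\{z\mid F(z)\subseteq\D_i\text{ for some }i\in S\})$
\State $v\gets$ the left child if the answer is \emph{no}, and the right child otherwise
\EndWhile
\State \Return $\D_v$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider a single-test DPI in a Horn logic, with chains of length at most $d$ for the conflicts $\Cf_{ik}$, and let $h=d\binom m2$. In Datalog and propositional Horn logic, one may instead take $h=n+1$. Then Alg.~\ref{alg} solves Problem~\ref{prob}.
\begin{enumerate}
\item With a balanced tree, it asks at most $\up{\log m}+\up{\log h}$ questions.
\item With a Huffman tree for a given prior on $\LD$, its expected number of questions exceeds that of any strategy by at most $\up{\log h}$.
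\end{enumerate}
\end{theorem}
\begin{proof}
Props.~\ref{prop:prod} and~\ref{prop:herb} provide a separating ladder of height $h$. Let $\D_\Theta=\D_i$. By Lemma~\ref{lem:cal} and separation, the blame set of each top situation lies in $\D_i$ and in no other leading diagnosis. So the question in Phase~2 is answered \emph{no} iff $i\in S$. The algorithm reaches leaf $i$, and the number of questions is at most $\up{\log h}$ plus the depth of that leaf. Item~2 follows from the prefix-code bound in Sec.~\ref{sec:pre}.
\end{proof}

\begin{remark}
At the end, every other leading diagnosis $\D_k$ has been eliminated from the updated DPI. Otherwise $\K_k^*$ and the confirmed questions would form an oracle that gives the same answers and has actual diagnosis $\D_k$.\qed
\end{remark}

With a complete ladder, we can drop the assumption that $\D_\Theta$ is leading, or even minimal.

\begin{corollary}
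Let a single-test DPI have $M$ minimal diagnoses and a complete ladder of height $h$. For every oracle, $\up{\log M}+\up{\log h}$ questions suffice to find a minimal diagnosis that consists of faulty axioms only.
\end{corollary}
\begin{proof}
Label each $z$ with a minimal diagnosis contained in $F(z)$. After calibration, maintain a set of labels that contains the label of some top situation. One question from Lemma~\ref{lem:cal}.3 halves this set. The final label is contained in $\D_\Theta$ by Lemma~\ref{lem:cal}.1.
\end{proof}

\begin{example}\label{ex:ladder}
$\Relay(m,T)$ has a small complete ladder of height $T+1$. One situation is $\top$, with rank $0$ and blame set $\K$. The others are the atoms $a_{\ell,k}$, with rank $\ell$ and blame set $\D_k$. Alg.~\ref{alg} asks at most $\up{\log m}+\up{\log(T+1)}$ questions, each consisting of at most $mT$ negated atoms.

For $2\le u\le T$, the calibration question $\{\neg a_{\ell,k}\mid\ell\ge u,\ 1\le k\le m\}$ is consistent with every $\varphi_i$ and entailed by none. When it is asked first, \emph{neither} answer eliminates a diagnosis.\qed
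\end{example}

\subsection{Smaller Questions and Several Tests}

Ladders can be exponentially large, and so can the questions. To obtain smaller questions, we treat the diagnoses in groups and replace the product over all pairs by a knockout tournament.

\begin{theorem}\label{thm:small}
Consider a single-test DPI in a Horn logic whose leading diagnoses have depth at most $d$, where $d\ge2$. For every $s\ge\log d$, Problem~\ref{prob} can be solved with
\[
O\!\left(\Bigl(1+\frac{m\log d}{s}\Bigr)\log m\,\log(md)\right)
\]
questions of size at most $2^s$.
\end{theorem}

If there are several tests, each is calibrated separately.

\begin{theorem}\label{thm:many}
Consider a DPI with $r$ tests in a Horn logic whose leading diagnoses have depth at most $d$. Then $r\up{\log(dm^2)}+\up{r\ln m}\up{\log m}$ questions suffice for Problem~\ref{prob}. For each $r$, some propositional Horn instance with $m=r+1$ and $d=2$ requires $r$ questions.
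\end{theorem}

\section{Lower Bounds}\label{sec:low}

The first three theorems of this section concern propositional Horn DPIs that require only consistency. Sec.~\ref{sec:other} transfers them to the other logics. An interpretation is a set $X$ of atoms, which may include atoms foreign to the DPI.

For $\Relay(m,T)$, let the \emph{level} of $X$ be the largest $\ell$ such that some $a_{\ell,k}$ lies in $X$, or $0$ if there is none. For $X$ of level less than $T$, put
\[
X^i:=X\cup\{a_{1,i}\}\cup\{a_{\ell+1,i}\mid a_{\ell,k}\in X\text{ for some }k\ne i\}.
\]

\begin{lemma}\label{lem:meet}
The set $X^i$ satisfies $\varphi_i$, and its level exceeds that of $X$ by at most one. If $i\ne k$, then every question true in $X^i$ and $X^k$ is true in $X$.
\end{lemma}
\begin{proof}
The atoms added to $X$ have second index $i$. They occur in no body of $\varphi_i$, and $X$ contains no atom of level $T$. This proves the first claim. Also, $X^i\cap X^k=X$, and Horn clauses are preserved under intersection.
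\end{proof}

\subsection{Queries Do Not Suffice}

\begin{theorem}\label{thm:queries}
On $\Relay(m,m)$, every strategy that asks only queries needs $m-1$ of them in the worst case, whatever their size. In contrast, $\up{\log m}+\up{\log(m+1)}$ questions of at most $m^2$ negated atoms suffice.
\end{theorem}
\begin{proof}
The second claim is Ex.~\ref{ex:ladder}. For the first, answer all queries $Q_1,Q_2,\dots$ with \emph{no}. We show by induction, for $u\le m-1$, that $Q_u$ is false in some $X_u$ of level at most $u$ and is entailed by exactly one axiom $\varphi_{i_u}$.

When $Q_u$ is asked, the minimal diagnoses are the $\D_j$ with $j\notin\{i_1,\dots,i_{u-1}\}$. As $Q_u$ is a query, one of these $\D_j$ lies in $\LD^-(Q_u)$. There are two cases.
\begin{itemize}
\item The set $\{\varphi_j\}\cup Q_u$ is inconsistent. Then $Q_u$ is false in $X_u:=\emptyset^j$.
\item The set $\{\varphi_j\}\cup Q_u$ entails a negative test case $Q_v$ with $v<u$. Then $Q_u$ is false in $X_u:=X_v^j$. Otherwise $Q_v$ would be true in both $X_v^j$ and $X_v^{i_v}$, and hence in $X_v$ by Lemma~\ref{lem:meet}.
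\end{itemize}
In both cases $X_u$ has level at most $u<m$. If two axioms entailed $Q_u$, Lemma~\ref{lem:meet} would make $Q_u$ true in $X_u$. Since $\LD^+(Q_u)\ne\emptyset$, exactly one axiom entails it. This completes the induction.

After at most $m-2$ queries, two of the oracles $\{\varphi_j\}$ still agree with all answers. So the strategy cannot stop.
\end{proof}

For $m=500$, the comparison is $499$ queries against $18$ questions. The theorem applies to every selection measure and every depth of lookahead.

\subsection{Calibration Cannot Be Avoided}

\begin{theorem}\label{thm:lower}
On $\Relay(m,T)$, every strategy needs at least
\[
\min\{(m-1)/2,\ \log(mT)-\log\log(mT)-2\}
\]
questions in the worst case, whatever their size.
\end{theorem}
\begin{proof}
For $1\le i\le m$ and $1\le t\le T$, consider the oracle
\[
\Theta_{i,t}=\{\varphi_i\}\cup\{\neg a_{\ell,k}\mid\ell>t,\text{ or }\ell=t\text{ and }k\ne i\}.
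\]
Its models have level at most $t$, and they include $X^i$ for every $X$ of level less than $t$.

Call a question \emph{critical at $t$} if at least two, but not all, of $\Theta_{1,t},\dots,\Theta_{m,t}$ entail it. By Lemma~\ref{lem:meet}, such a question is true in every $X$ of level less than $t$. It is therefore entailed by all $\Theta_{j,t'}$ with $t'<t$. So each question is critical at no more than one $t$.

Take a strategy of depth $q$, and let $c_t$ count its nodes whose question is critical at $t$. Then $\sum_tc_t<2^q$. Fix $t$, and let $U$ be the subtree of nodes reached by at least two of $\Theta_{1,t},\dots,\Theta_{m,t}$. By correctness, all nodes of $U$ are inner nodes of the strategy. A node with both children in $U$ is critical at $t$. Hence $U$ has at most $c_t+1$ leaves, and $|U|\le q(c_t+1)$.

Exactly $|U|+1$ edges leave $U$, and the $m$ oracles use different ones. Thus $c_t\ge(m-1)/q-1$. If $q\le(m-1)/2$, this is at least $m/(4q)$. Summing over $t$ gives $q2^q>mT/4$, which implies the bound.
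\end{proof}

By Ex.~\ref{ex:ladder}, the sum $\log m+\log h$ is thus optimal up to an additive $O(\log\log(mh))$ on these instances, as long as it is at most $(m-1)/2$.

\subsection{Few Questions Must Be Large}

The DPI $\Duel(m,d)$, $d\ge2$, gives each pair of axioms its own chain. For each two-element set $p\subseteq\{1,\dots,m\}$ there are atoms $b_{p,1},\dots,b_{p,d-1}$. We write $b_{p,0}=\top$ and $b_{p,d}=\bot$. For $1\le u\le d$, the \emph{owner} of the clause $b_{p,u-1}\to b_{p,u}$ is $\min p$ if $u$ is odd, and $\max p$ otherwise. An atom is owned by the owner of the clause whose head it is.

Let $\varphi_i$ be the conjunction of the clauses owned by $i$, and put $\K=\{\varphi_1,\dots,\varphi_m\}$ and $\B=\emptyset$. Each axiom is consistent, and each pair of axioms is not. So the minimal diagnoses are again the sets $\K\setminus\{\varphi_i\}$, and their depth is at most $d$.

\begin{theorem}\label{thm:size}
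Let $d>m^2$, $\lambda=\log(d/m^2)$ and $s\ge0$. On $\Duel(m,d)$, every strategy whose questions have size at most $2^s$ needs at least
\[
\frac{(m-1)\lambda}{\lambda+2s+2}
\]
questions in the worst case.
\end{theorem}
\begin{proof}
Let the strategy have depth $q$. We may assume $q<m-1$. For a vector $w$ with an entry $w_p\in\{1,\dots,d-1\}$ for each pair $p$, put
\[
\Theta_w=\{\neg b_{p,u}\mid w_p<u<d\},\qquad \Theta_{i,w}=\Theta_w\cup\{\varphi_i\}.
\]
The atoms $b_{p,1}$ owned by $i$ form a model of $\Theta_{i,w}$. So $\Theta_{i,w}$ is an oracle with actual diagnosis $\D_i$.

Follow the strategy with the answers of $\Theta_w$. For each negative answer, choose a clause $\bigwedge X\to y$ of the question that $\Theta_w$ does not entail. Then $X$ satisfies $\Theta_w$ and $y\notin X$. Let $\tau_p$ be the largest $u$ such that $b_{p,u}$ occurs in a chosen body, or $0$ if there is none. We have $\tau_p\le w_p$, and we call $p$ \emph{tight} if equality holds. Call an index $i$ \emph{untouched} if it lies in no tight pair and owns no atom that is a chosen head.

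We claim that $\Theta_{i,w}$ gives the same answers as $\Theta_w$ whenever $i$ is untouched. Positive answers persist by monotonicity. For a chosen clause $\bigwedge X\to y$, let $X'$ result from $X$ by adding the heads of the clauses of $\varphi_i$ whose bodies are true in $X$. Each such head $b_{p,u}$ satisfies $u\le\tau_p+1\le w_p$. It is therefore an atom permitted by $\Theta_w$. Since owners alternate, it occurs in no body of $\varphi_i$. So $X'$ is a model of $\Theta_{i,w}$. It does not contain $y$, and the negative answer persists as well.

By correctness, at most one index is untouched. There are at most $q$ chosen heads, so every $w$ has at least $k:=\up{(m-1-q)/2}$ tight pairs.

The vector $\tau$ is determined by the answers and the chosen clauses. It therefore takes at most $(1+2^s)^q\le2^{(s+1)q}$ values. For a fixed $\tau$, the fraction of vectors $w$ that agree with it in at least $k$ entries is at most
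\[
\left(\frac{\binom m2}{d-1}\right)^{k}\le\left(\frac{m^2}{d}\right)^{k}=2^{-\lambda k}.
\]
Since every $w$ is covered, $(s+1)q\ge\lambda k\ge\lambda(m-1-q)/2$. Solving for $q$ proves the theorem.
\end{proof}

Take $d=m^3$, so that the DPI has polynomial size. By Theorem~\ref{thm:main}, $O(\log m)$ questions suffice. By Theorem~\ref{thm:size}, every strategy that achieves this contains a question with $2^{\Omega(m)}$ clauses. With questions of polynomial size, $\Omega(m)$ of them are necessary.

\subsection{Other Logics}\label{sec:other}

The propositional axioms $\varphi_i$ are large conjunctions. In $\EL$, a single inclusion can play the same role, because it can be applied to many individuals.

\begin{proposition}\label{prop:transfer}
$\Relay$ and $\Duel$ have $\EL$ versions, of polynomially related size, in which $\K$ consists of $m$ inclusions between concept names. For these versions, Theorems~\ref{thm:queries} and~\ref{thm:lower} hold even if questions may contain arbitrary existential rules. Theorem~\ref{thm:size} holds for $\EL$ questions, with $s$ replaced by $s+2\log(dm^2)$ in the bound. All three theorems also hold for Datalog questions about the propositional versions.
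\end{proposition}

\begin{corollary}\label{cor:tight}
Consider Problem~\ref{prob} for single-test DPIs with $m\ge2$ leading diagnoses of depth at most $d$, where $d\ge2$.
\begin{enumerate}
\item In each Horn logic, the worst-case number of questions is $\Theta(\min\{m,\log m+\log d\})$.
\item In propositional Horn logic and $\EL$, let $d=m^3$ and let questions have size at most $2^s$, where $3\log m\le s\le m$. Then the worst-case number of questions lies between $\Omega(m\log m/s)$ and $O(m\log^3m/s)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are $m-1$ and those of Theorems~\ref{thm:main} and~\ref{thm:small}. The lower bounds follow from Theorem~\ref{thm:lower} with $T=d-1$, from the bound $\up{\log m}$, and from Theorem~\ref{thm:size}, together with Prop.~\ref{prop:transfer}.
\end{proof}

Calibration relies on bodies with many conjuncts. Among Boolean constraint languages, this feature or its dual is exactly what is needed.

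\begin{theorem}\label{thm:dich}
Let $\Gamma$ be a set of Boolean relations that contains $\{0\}$ and $\{1\}$. Let axioms and questions be the formulas built from $\Gamma$, equality, conjunction and existential quantification, and let consistency be the only requirement.
\begin{enumerate}
\item If all negative clauses or all positive clauses are expressible, then $\up{\log m}+\up{\log(n+1)}$ questions solve Problem~\ref{prob} for every DPI with $n$ free variables.
\item Otherwise there is a constant $c$, depending only on $\Gamma$, such that for every $m\ge2$ some DPI with $\binom m2$ variables requires $(m-1)/c$ questions.
\end{enumerate}
\end{theorem}

\section{Related Work}\label{sec:rel}

The closest work is the query-based approach of \citet{sffr}, \citet{rss} and \citet{rodler23}, from which we take the framework and both optimization criteria. Every strategy in that approach is subject to Theorem~\ref{thm:queries}.

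\citet{rss} conjecture that a split of the leading diagnoses into $\LD^+$ and $\LD^-$ that some query achieves is also achieved by a query consisting of axioms of $\K$. Our results do not depend on this conjecture, which fails in general. Take $\K=\{a,b,c\}$ and a background that makes these atoms pairwise exclusive. Then $\{\neg a\}$ places two diagnoses in $\LD^+$ and the third in $\LD^-$, which no subset of $\K$ does. On $\Relay(m,m)$, however, the conjecture holds by the proof of Theorem~\ref{thm:queries}. The loss there is caused by the notion of a query itself.

Asking for a subset of $\K$ is a group test. For $m$ candidate sets of size $k$, \citet{gls} show that $O(\log m+k\log^2k)$ adaptive group tests suffice and that $\Omega(k)$ can be necessary. \citet{vorobyev} improves the upper bound to $O(\log m+k)$. Theorem~\ref{thm:main} has no term for the size of the diagnoses.

For greedy decision trees, approximation guarantees are known \citep{llm}. They assume that each hypothesis determines the outcome of each test. Here a diagnosis leaves most answers open, and calibration exploits exactly those answers. In exact learning from entailments \citep{fp,klow}, the aim is to learn the whole theory, whereas we learn only the diagnosis and one integer per test. One could also try to replace a disjunction by its Horn consequences, as in ontology approximation \citep{hlmw}. On $\Relay(m,m)$, confirming these consequences at the start of a session would eliminate nobody.

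Several of our ingredients have antecedents elsewhere. Locating a fault by searching along a single derivation is due to \citet{shapiro}. Finding a maximal count by binary search, and then using it to obtain negative information, is the census technique of complexity theory \citep{hemachandra}. The term $\up{\log(n+1)}$ parallels the theorem of \citet{markov} on the number of negations in circuits, and its counterpart for decision trees with monotone queries \citep{ajs}. The elimination step in Theorem~\ref{thm:many} adapts the protocol of \citet{yannakakis} for cliques and independent sets. The transfer in Prop.~\ref{prop:transfer} uses the standard preservation of rules under products and retracts.

\section{Conclusions}\label{sec:con}

For single-test DPIs, the absence of disjunction costs only an additive logarithmic number of questions. The logarithm is taken of the number of ground atoms in function-free logics, and of $dm^2$ in general. To attain this bound, a debugger must be willing to ask questions that are not queries. In the worst case it must also ask exponentially large ones, so the number and the size of questions cannot always be small together.

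The results are theoretical, and we have not examined how often real knowledge bases have small ladders. For logics with existential heads, we claim no bound on $d$ in terms of the input size. The factor $\log^2m$ in Corollary~\ref{cor:tight}.2 and the logarithmic factors in Theorem~\ref{thm:many} remain to be settled.

\section*{Appendix A: Proofs}

\subsection*{Proof of Theorem~\ref{thm:small}}
\begin{proof}
Fix a chain for each $\Cf_{ik}$. Take a group of $g\ge2$ leading diagnoses and a knockout bracket with $g-1$ matches in $J=\up{\log g}$ rounds.

A situation $z$ is a record of the tournament, constructed round by round. For a match between $\D_i$ and $\D_k$, it specifies a position $u$ in the chain for $\Cf_{ik}$. The axiom $\alpha_u$ at that position is missing from at least one of the two diagnoses. One such diagnosis, chosen by a fixed rule, loses the match. There are at most $d^{g-1}$ records.

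Let $\sigma_z$ be the conjunction of $\beta$ and the bodies at the specified positions, and let $F(z)$ be the set of axioms at these positions. Let $S_j<gd$ be the sum of the positions in round $j$, and put $\rho(z)=\sum_jS_j(gd)^{J-j}$. Ranks thus order the vectors $(S_1,\dots,S_J)$ lexicographically.

The record with all positions zero gives (L1). For (L2), consider the axiom of a match in round $j$. If its position is the last one of the chain, then this axiom and $\B$ entail $e_z$. Otherwise, increase that position by one, keep the other positions in rounds up to $j$, and set all later positions to zero. The pairings up to round $j$ do not change, and later matches contribute only the body $\beta$. The resulting record $z'$ has higher rank, and the axiom and $\B$ entail $\sigma_z\to\sigma_{z'}$. So we have a ladder of height $(gd)^J$.

In a top situation, all blamed axioms lie in $\D_\Theta$. Hence the actual diagnosis, if it takes part, never loses. After calibration, we find the champion of some top situation with $J$ further questions, by halving with Lemma~\ref{lem:cal}.3. The other $g-1$ diagnoses can be discarded. This takes $O(\log g\log(gd))$ questions of size at most $d^{g-1}$.

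Repeat with groups of size $1+\lfloor s/\log d\rfloor$, or with all remaining diagnoses once there are fewer. There are $O(1+m\log d/s)$ repetitions.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:many}}
\begin{proof}
Color each pair $\{i,k\}$ with a test for which $\Cf_{ik}$ has a chain of length at most $d$. For each color in use, build the product ladder of its pairs and calibrate it. This takes at most $r\up{\log(dm^2)}$ questions.

For a situation $z$, let $I(z)=\{i\mid F(z)\subseteq\D_i\}$. If $z$ belongs to the ladder of color $c$, then $I(z)$ contains no pair of color $c$. If $z$ is top, then $I(z)$ contains the index $i^*$ of the actual diagnosis.

Maintain a set $V$ of indices that contains $i^*$. While $|V|\ge2$, proceed as follows. For each $v\in V$, choose a color $c(v)$ that joins $v$ to at least $(|V|-1)/r$ members of $V$. Call $v$ \emph{supported} if $v\in I(z)$ for some top situation $z$ of color $c(v)$. The index $i^*$ is supported.

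For $S\subseteq V$, form the question of Lemma~\ref{lem:cal}.3 for each color $c$, using the situations $z$ for which $I(z)$ contains some $v\in S$ with $c(v)=c$. The union of these questions is answered \emph{no} iff $S$ contains a supported index. So $\up{\log m}$ questions find a supported $v$. Some $I(z)$ of color $c(v)$ contains both $v$ and $i^*$. We may therefore delete from $V$ all indices joined to $v$ in that color.

Each iteration multiplies $|V|-1$ by at most $1-1/r$. After $\up{r\ln m}$ iterations, $V=\{i^*\}$.

For the lower bound, let $m=r+1$ and $\B=\emptyset$, and let the tests be the atoms $y_1,\dots,y_r$. Let $\varphi_k$ be the conjunction of the facts $x_{ik}$ for $i<k$ and the clauses $x_{kj}\to y_k$ for $j>k$. Each $\varphi_k$ is admissible. For $i<k$, the axioms $\varphi_i$ and $\varphi_k$ entail $y_i$ by a chain of length two. So the minimal diagnoses of $\K=\{\varphi_1,\dots,\varphi_m\}$ are the sets $\K\setminus\{\varphi_k\}$.

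No clause of $\K$ has head $\bot$, and each atom is a head in only one axiom. Hence a non-tautological clause is entailed by at most one $\varphi_k$. Each question separates at most one of the oracles $\{\varphi_k\}$ from the others, and $r$ questions are necessary.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:transfer}}
\begin{proof}
Read the atoms as concept names, and let $\K=\{U_i\sqsubseteq V_i\mid1\le i\le m\}$ with fresh names $U_i,V_i$. For each occurrence $\gamma$ of a clause $C\to C'$ in $\varphi_i$, take a fresh role $g_\gamma$ and put
\[
C\sqsubseteq\exists g_\gamma.U_i,\qquad \exists g_\gamma.V_i\sqsubseteq C'
\]
into $\B$. Then $\B\cup\{U_i\sqsubseteq V_i\}$ entails the clauses of $\varphi_i$, read as inclusions. So the conflicts, the chains and the ladder of Ex.~\ref{ex:ladder} carry over.

For a set $X$ of atoms of the propositional DPI, define a structure $M_X$. Its elements are the occurrences $\gamma$ and one further element $*$, which interprets all constants.
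\begin{itemize}
\item An atom in $X$ holds at all elements, and any other atom at none.
\item The role $g_\gamma$ leads from every element to $\gamma$.
\item For an occurrence $\gamma$ of $C\to C'$ in $\varphi_i$, we put $\gamma\in U_i$ iff $X\models C$, and $\gamma\in V_i$ iff $X\models C'$.
\item The element $*$ belongs to all $U_i$ and $V_i$. No other facts hold.
\end{itemize}
Then $M_X\models\B$, and $M_X\models U_i\sqsubseteq V_i$ iff $X\models\varphi_i$. In particular, the minimal diagnoses correspond to those of the propositional DPI.

Let $\mu(x,y)=x$ if $x=y$, and $\mu(x,y)=*$ otherwise. This map is a homomorphism from $M_X\times M_Y$ to $M_{X\cap Y}$. Suppose that a rule holds in $M_X$ and $M_Y$, and that its body holds at $\bar a$ in $M_{X\cap Y}$. The body then holds at $\bar a$ in both larger structures, so the head has witnesses in both. Applying $\mu$ gives witnesses in $M_{X\cap Y}$, because $\mu(a,a)=a$.

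Hence, for each question $Q$, the family $\{X\mid M_X\models Q\}$ is closed under intersection. It is defined by a propositional Horn question $Q^\circ$. The proof of Theorem~\ref{thm:queries} now applies with $\K_i^*$ in place of $\varphi_i$, and with ``$Q$ is true in $X$'' read as $M_X\models Q$.

For the other two theorems, let $\Theta$ be a propositional oracle. Let $\Theta'$ contain the rules that are true in all $M_X$ with $X\models\Theta$. Then $\Theta'$ is an oracle with the corresponding actual diagnosis, and $\Theta'\models Q$ iff $\Theta\models Q^\circ$. Replacing each $Q$ by $Q^\circ$ thus turns a strategy into a propositional strategy of the same depth. This transfers Theorem~\ref{thm:lower}.

All roles in $M_X$ are functional and independent of $X$. So membership of a fixed element in an $\EL$ concept is equivalent to a conjunction of atoms or to $\bot$. For $\Duel(m,d)$ there are at most $dm^2$ elements and at most $dm^2$ atoms. Each inclusion therefore translates into at most $(dm^2)^2$ clauses. This transfers Theorem~\ref{thm:size}.

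For Datalog questions about the propositional DPIs, let $M_X$ instead have one element and satisfy exactly the nullary atoms in $X$. Each rule then translates into at most one clause, and the same arguments apply.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:dich}}
\begin{proof}
For item~1, assume by symmetry that all negative clauses are expressible. Take all subsets $X$ of the $n$ variables as situations. Let $e_X=\neg\bigwedge X$, let the rank be $|X|$, and let $F(X)$ contain the axioms false in $X$. The top rank can be found with $\up{\log(n+1)}$ questions, as in Lemma~\ref{lem:cal}.

A top situation $X$ is contained in the restriction of a model of $\Theta$ to the $n$ variables. By maximality, it equals that restriction. So $X$ satisfies $\B$ and all correct axioms. Thus $F(X)$ is a diagnosis contained in $\D_\Theta$, and $F(X)=\D_\Theta$ by minimality. The question $Q_t(\{X\mid F(X)=\D_i\text{ for some }i\in S\})$ therefore tests whether the actual index lies in $S$. A binary search completes the strategy.

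For item~2 we use Post's classification \citep{post}. Let $\Gamma$ contain both unit relations and express neither all negative nor all positive clauses. Then all expressible relations are preserved by $x\oplus y\oplus z$, or all are preserved by one near-unanimity operation, of arity $c+1$ say. In the first case each question is equivalent to a system of linear equations, and we put $c=1$. In the second case each question is equivalent to a conjunction of clauses of width at most $c$ \citep{bp}.

Consider $\Duel(m,2)$. Each $\varphi_i$ is a conjunction of literals, and each literal occurs in just one $\varphi_i$. So a non-tautological clause of width at most $c$ is entailed by at most $c$ axioms. An equation entailed by both $\varphi_i$ and $\varphi_k$ can involve only the variable of the pair $\{i,k\}$. They give this variable different values, so the equation is trivial.

Thus every non-tautological question is confirmed by at most $c$ of the oracles $\{\varphi_i\}$. Answering all such questions with \emph{no} forces at least $(m-1)/c$ of them.
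\end{proof}

\section*{Appendix B: Symbols and Meanings}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\K$, $\B$ & suspect axioms, background including positive test cases\\
$\LD$, $m$ & leading diagnoses, their number\\
$\K_i^*$, $\Cf_{ik}$ & $\B\cup(\K\setminus\D_i)$, the conflict $\K\setminus(\D_i\cap\D_k)$\\
$\beta\to\eta$, $r$ & a test (forbidden entailment), number of tests\\
$\Theta$, $\D_\Theta$ & oracle, actual diagnosis\\
$d$, $n$ & bound on chain length, number of ground atoms\\
$Z$, $h$ & ladder, its height\\
$\sigma_z$, $\rho(z)$, $F(z)$ & body, rank and blame set of a situation\\
$e_z$ & the rule $\sigma_z\to\eta$\\
$2^s$ & bound on the number of rules in a question\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
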